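# Exact Complexity of Multiple Load Truss Design: Completeness for Convex Quadratic, Second-Order Cone and Semidefinite Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum compliance truss problems are usually solved by rewriting them as conic programs. We prove converses to these reformulations, for exact decision problems with rational data on prescribed ground structures. The weighted multiple load problem is polynomially equivalent to the feasibility problem for systems of convex quadratic inequalities, even when the coefficients of the system are given by arithmetic circuits. This already holds for the question of whether a given two-bar design is optimal in a plane ground structure with one material and two point loads. That question is therefore at least as hard as simple stochastic games and as the sign problem for arithmetic circuits. We also show that the worst-case problem with arbitrarily many loads is complete for second-order cone feasibility, and that the problem with an ellipsoid of loads is complete for semidefinite feasibility. Our ground structures have roller supports, and their bars may cross.

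**Keywords:** Truss design, multiple load problem, convex quadratic constraints, second-order cone programming, arithmetic circuits, stochastic games.

## 1 Introduction

This paper concerns the *multiple load truss* problem

$$\text{(MLT)}\qquad \min_{x\in\Delta}\ \sum_{j=1}^k\lambda_j\,c(x,f_j),$$

where $x$ lists the volumes of the bars of a given ground structure, $\Delta$ is the unit simplex, $f_1,\dots,f_k$ are loads, $\lambda_j>0$ are weights, and $c(x,f)$ is the compliance of the design $x$ under the load $f$. We also treat its *worst-case* and *robust* variants

$$\text{(WCT)}\quad \min_{x\in\Delta}\ \max_{j}\,c(x,f_j),\qquad\qquad \text{(RT)}\quad \min_{x\in\Delta}\ \max_{\|v\|\le1}c(x,Fv),$$

where the matrix $F$ describes an ellipsoid of loads.

Alvarez, López and Ramírez [4, §6.2] use (MLT) as a test problem for their interior proximal algorithm. They point out that the dyadic structure of the single load problem is lost when $k\ge2$, and they pass to a second-order cone program, following [7, 18]. This is one of a series of classical reformulations. The single load problem is a linear program, (MLT) is dual to a program with convex quadratic constraints [1], (WCT) is a second-order cone program [7], and (RT) is a semidefinite program [6]. Conic formulations remain a basis of computational work (see, for instance, [15]), and they have counterparts in the design of experiments [21]. They leave open whether the mechanical problems are easier than the classes in which they are embedded.

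Beyond linear programming, these classes can be solved approximately by interior-point methods, but their exact feasibility problems are not known to be polynomial in the bit model; see [20]. Two hardness results are closest to ours. Tarasov and Vyalyi [23] reduced to semidefinite feasibility the problem PosSLP of deciding whether an arithmetic circuit computes a positive integer [3]. Bodirsky, Loho and Skomra [9] did the same for simple stochastic games, building on [2]. For trusses, Kyng and Zhang [17] showed that linear systems with plane stiffness matrices are as hard to solve approximately as general linear systems. Their result concerns the analysis of a fixed structure.

We show that each of the three design problems is complete for its class.

- Deciding whether the value of (MLT) is at least a given number is equivalent to the feasibility of convex quadratic systems, with explicit coefficients or with coefficients given by circuits (Theorem 4.5). Hardness holds in the plane, with one material and two unit point loads, for testing the optimality of a two-bar design. With one material and one load, the problem is polynomial.
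- The threshold problems for (WCT), with the number of loads part of the input, and for (RT) are equivalent to second-order cone and semidefinite feasibility, respectively (Theorem 5.2).
- PosSLP and simple stochastic games reduce to the two-load problem (Theorem 6.2). This brings the results of [23] and [9] down from semidefinite programs to convex quadratic inequalities, for which we know of no earlier proof of either.

The first result is the main one. The difficulty is that two loads only provide constraints $|a^\top z+c|\le1$, with $z$ complex and $a$ real. Such a constraint cannot say that a variable is real, and an explicit disc approximates a half-plane only with singly exponential accuracy. Exact decisions need doubly exponential accuracy. We obtain it from a system of discs whose unique solution carries out a rapidly convergent iteration on the unit circle.

Section 2 collects the facts that we use. Section 3 realizes an arbitrary matrix by a plane truss. Section 4 treats (MLT), and Section 5 treats (WCT) and (RT). Section 6 gives the consequences for circuits and games.

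### Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathrm i$ for the imaginary unit, and $A\succeq B$ when $A-B$ is positive semidefinite. A constraint containing $\pm$ stands for two constraints. A rational number is *explicit* if its numerator and denominator are written in binary. All reductions are polynomial-time many-one reductions in the bit model. Two problems are *equivalent* if each reduces to the other.

## 2 Preliminaries

### 2.1 Compliance and duality

A *ground structure* consists of nodes with rational coordinates and a prescribed list of bars, which may cross. As in [4], nodes may be completely or partially fixed. We call a completely fixed node a *support*, and a node that can only move horizontally a *roller*.

A bar $e$ has a length $\ell_e$ and a rational Young's modulus $E_e>0$. Let $a_e$ be its vector of direction cosines in the free nodal coordinates, divided by $\ell_e$. This vector is rational, and the stiffness matrix is $K(x)=\sum_e x_eE_ea_ea_e^\top$. We make the usual assumption [4, (6.2)]:

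**(A)** The vectors $a_e$ span the space of displacements.

The compliance has the two standard expressions

$$c(x,f)=\sup_u\{2f^\top u-u^\top K(x)u\}=\min\Big\{\sum_e\frac{y_e^2}{E_ex_e}:\ \sum_e y_ea_e=f\Big\},\tag{2.1}$$

where $0/0=0$ and the value may be $+\infty$. The number $y_e$ is the axial force in $e$ multiplied by $\ell_e$. The first expression gives

$$\max_{\|v\|\le1}c(x,Fv)\le1\iff K(x)\succeq FF^\top .\tag{2.2}$$

By the minimax theorem, the value of (MLT) equals

$$\max_{u_1,\dots,u_k}\Big\{2\sum_j\lambda_jf_j^\top u_j-\max_e E_e\sum_j\lambda_j(a_e^\top u_j)^2\Big\},\tag{2.3}$$

and (A) ensures that this maximum is attained.

For a matrix $B$ of full row rank with columns $b_l$, let $K_B(t)=\sum_l t_lb_lb_l^\top$, and define $c_B(t,f)$ as in (2.1) with unit moduli. Formulas (2.2) and (2.3) hold for these *abstract* problems too.

### 2.2 Quadratic systems and circuits

A *convex quadratic system* is a finite list of inequalities

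$$\sum_l\gamma_l\,\alpha_l(\xi)^2\le\beta(\xi),\tag{2.4}$$

where $\alpha_l,\beta$ are affine functions of $\xi\in\mathbb R^N$ and the $\gamma_l\ge0$ are explicit rationals. An empty sum gives a linear inequality. Symmetric Gaussian elimination puts every explicit convex quadratic inequality in this form.

A *circuit* is a list of inputs followed by additions, subtractions and multiplications of earlier entries. An *integer circuit* has the single input $1$. A *small circuit* has explicit rational inputs, and all its entries lie in $[-1,1]$. The entries of a circuit of size $\sigma$ have at most $2^{O(\sigma)}$ bits. A system (2.4) has *circuit coefficients* if the coefficients of $\alpha_l$ and $\beta$ are given by integer circuits.

We use the following bounds. Part (a) follows from [5] and part (b) from [13].

**Proposition 2.1.** *There is an absolute constant $C$ with the following property. Let $T\subset\mathbb R^N$ be a nonempty set defined by $M$ weak polynomial inequalities of degree at most two, with integer coefficients of absolute value at most $L$. Put $R=(2LM)^{2^{CN}}$.*

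*(a) $T$ contains a point of norm at most $R$.*

*(b) If $T$ is compact, the minimum of a coordinate over $T$ is zero or has absolute value at least $1/R$.*

## 3 Plane trusses with a prescribed equilibrium matrix

We first show that every abstract problem is a plane truss problem. Each column of the matrix is realized by a funicular polygon, as in graphic statics.

**Proposition 3.1.** *Let $B$ be a rational $n\times m$ matrix of rank $n$. One can construct in polynomial time a rational $W>0$ and a plane ground structure with $n$ rollers and unit moduli, satisfying (A), whose bars are divided into groups $G_1,\dots,G_m$. With $X_l(x)=\sum_{e\in G_l}x_e$, the following hold.*

*(a) For every design $x$ and every load $f\in\mathbb R^n$ on the rollers, $c(x,f)\ge W^2c_B(X(x),f)$.*

*(b) For every $t\in\Delta$ there is a design $x$ with $X(x)=t$ that gives equality for all such $f$.*

*Columns that are distinct coordinate vectors may be given groups consisting of one bar.*

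*Proof.* Put $r_k=(0,k)$ for $0\le k\le n+1$, and place rollers at $r_1,\dots,r_n$. Let $b=(b^1,\dots,b^n)$ be the $l$-th column. Put $o=(1,l)$ and $d_k=r_k-o$. Choose rationals $g_0,\dots,g_{n+1}>1$ with

$$g_{k-1}-2g_k+g_{k+1}=b^k,\qquad k=1,\dots,n.$$

We may add a constant to all the $g_k$, so we can arrange that different columns use disjoint ranges of values. The points $p_k=o+d_k/g_k$, taken over all columns, are then distinct.

Let $p_0$ and $p_{n+1}$ be supports and let $p_1,\dots,p_n$ be free. The group $G_l$ consists of the *chain bars* $p_kp_{k+1}$, $0\le k\le n$, and the *legs* $p_kr_k$, $1\le k\le n$.

Give $p_kp_{k+1}$ a tension equal to $g_kg_{k+1}$ times its length. Since $d_{k-1}+d_{k+1}=2d_k$, the two chain bars at $p_k$ exert on it the force

$$g_kg_{k+1}(p_{k+1}-p_k)+g_kg_{k-1}(p_{k-1}-p_k)=-b^kd_k .$$

This force is parallel to the leg, which transmits it to $r_k$. Its horizontal component is $b^k$. After a change of sign we obtain rationals $\bar y_e$, $e\in G_l$, for which $\sum_{e\in G_l}\bar y_ea_e$ is the load $b$ on the rollers.

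At each free node the leg is parallel to neither chain bar. Hence the force in $p_0p_1$ determines all the others, and every force distribution in $G_l$ that is in equilibrium at the free nodes is a multiple of $\bar y$.

Moving $p_0$ away from $p_1$ along their common line preserves all forces and increases $|\bar y_{p_0p_1}|$ in proportion to the length. We can therefore make $\sum_{e\in G_l}|\bar y_e|$ equal to the same rational $W$ for all groups. We choose $W$ so that no support falls on a node that can move, which excludes only polynomially many values. For the $k$-th coordinate vector we may use instead the single bar from $r_k$ to a support at $(-W,k)$.

It follows from (2.1) that

$$c(x,f)=\min_{B\eta=f}\ \sum_l\eta_l^2\sum_{e\in G_l}\frac{\bar y_e^2}{x_e}.$$

By the Cauchy–Schwarz inequality, the inner sum is at least $W^2/X_l(x)$, with equality when $x_e=X_l(x)|\bar y_e|/W$. This proves (a) and (b).

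Finally, suppose that $a_e^\top u=0$ for all $e$. Combining these equations with the coefficients $\bar y_e$ shows that the displacement of the rollers is orthogonal to every column of $B$, so it vanishes. Then $p_1,p_2,\dots$ are successively tied to two resting nodes by nonparallel bars. Thus $u=0$, and (A) holds. □

**Remark 3.2.** For each of (MLT), (WCT) and (RT) with loads on the rollers, the optimal value is $W^2$ times the abstract one. Moreover, $X$ maps the optimal designs onto the optimal abstract designs.

## 4 The weighted multiple load problem

### 4.1 Normal systems

A *normal system* has real variables $\zeta_1,\dots,\zeta_N$ and constraints of three types:

- **(L)** $\alpha^\top\zeta\le\beta$, with $\alpha$ integral, $\|\alpha\|_1\le3$ and $\beta\in\{0,1,-1\}$;
- **(M)** $h\zeta_a=h'\zeta_b$, with *multipliers* $h,h'\in[-1,1]$ given by a small circuit;
- **(Q)** $\zeta_a^2\le\zeta_b$.

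The constraints $\pm\zeta_l\le1$ are always included. Explicit multipliers are a special case.

**Lemma 4.1.** *(a) Feasibility of convex quadratic systems with circuit coefficients reduces to feasibility of normal systems.*

*(b) If the given system is explicit, and is either infeasible or has a solution in $[-1,1]^N$, then the multipliers can be taken explicit.*

*Proof.* Introduce variables for the constant $1$, for each term and each partial sum, and for an upper bound on each square. We obtain constraints of the forms

$$\xi_0=1,\qquad \xi_a+\xi_b=\xi_c,\qquad \xi_a\le\xi_b,\qquad \xi_b=\gamma\xi_a,\qquad \xi_a^2\le\xi_b .$$

If they are feasible, they have a solution whose coordinates are bounded by a known integer $R$. In case (a), Proposition 2.1(a) allows $R=2^{2^p}$ with $p$ polynomially bounded, and repeated squaring computes this number. In case (b), $R$ can be taken explicit.

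Put $\zeta=\xi/R$. The constraint $\xi_0=1$ becomes $\zeta_*=1$, $\zeta_0=\zeta_*/R$, with a new variable $\zeta_*$. A quadratic constraint becomes $\zeta_a^2\le\zeta_c$, $\zeta_c=\zeta_b/R$, with a new variable $\zeta_c$. Adding the bounds $\pm\zeta_l\le1$ preserves feasibility.

It remains to write each factor $\gamma$ or $1/R$ as a quotient $h/h'$ of multipliers. This is immediate in case (b). In case (a), start from $1=\frac{1/2}{1/2}$ and evaluate the integer circuits by the rules for sums, differences, products and quotients of fractions. All the intermediate numbers stay in $[-\frac12,\frac12]$. □

### 4.2 Simulation by discs

A *disc system* is a finite list of constraints $|a^\top z+c|\le1$ on $z\in\mathbb C^N$, where each $a$ is an explicit **real** rational vector. It is *explicit* if its *offsets* $c$ are explicit elements of $\mathbb Q+\mathrm i\mathbb Q$. Linear equations with real rational coefficients and complex constant terms can be included, because $w=0$ if and only if $|w\pm1|\le1$.

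For real $s$ put

$$\omega(s)=\frac{1+\mathrm is}{1-\mathrm is}.$$

Then $|\omega(s)|=1$ and $\omega(-s)=\overline{\omega(s)}$. For $|s|<1$ we have $\omega(s)=1+2\sum_{r\ge1}(\mathrm is)^r$, and $\omega(s)$ is a real multiple of $1+\mathrm i\,m(s)$, where $m(s)=2s/(1-s^2)$.

The next result moves all multipliers into the offsets. It shrinks the variables until curved constraints are governed by their Taylor expansions. This device is familiar from the existential theory of the reals; see [19].

**Proposition 4.2.** *Let $\mathcal N$ be a normal system. Let $H$ consist of its multipliers and the fractions $l/j$ with $1\le j\le10$ and $0\le l\le j$. One can compute in polynomial time a polynomially bounded integer $p$ and a disc system $\mathcal D(\kappa)$, depending on a real parameter $\kappa$, such that:*

*(a) Only the offsets depend on $\kappa$. They are linear combinations of $\operatorname{Re}\omega(h\kappa)$ and $\operatorname{Im}\omega(h\kappa)$, $h\in H$, with explicit coefficients in $\mathbb Q+\mathrm i\mathbb Q$.*

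*(b) For $0<\kappa\le2^{-2^p}$, the system $\mathcal D(\kappa)$ is feasible if and only if $\mathcal N$ is. In that case it has a solution whose coordinates have modulus at most $1$.*

*Proof.* All constants implicit in $O(\cdot)$ are absolute, and $\kappa$ is smaller than a suitable absolute constant. For $1\le j\le10$ define

$$\kappa_j=\operatorname{Re}\Big[\frac{j^j}{2\,j!\,\mathrm i^j}\sum_{l=0}^j(-1)^{j-l}\binom jl\,\omega(l\kappa/j)\Big].$$

The sum is a $j$-th finite difference, so the expansion of the bracket starts with $\kappa^j$. The next term is purely imaginary. Hence $\k_j=\kappa^j+O(\kappa^{j+2})$.

*Lenses.* For $j\in\{3,4,5\}$, $d\in\{\pm1,\pm\mathrm i\}$ and $|s|\le\kappa$, let

$$\Lambda_j(d,s)=\{w\in\mathbb C:\ |w\pm\mathrm id\,(\omega(s)-4\kappa_{2j})|\le1\}.$$

Put $\rho=\kappa^j$ and $e=\mathrm id\,\omega(s)(1-4\rho^2)$. The offsets of the lens differ from $\pm e$ by $O(\kappa\rho^2)$.

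If $w$ lies on the line $\mathbb R\,d\,\omega(s)$ and $|w|\le2\rho$, then

$$|w\pm e|^2\le4\rho^2+(1-4\rho^2)^2\le(1-\rho^2)^2,$$

so $w\in\Lambda_j(d,s)$. Conversely, every $w\in\Lambda_j(d,s)$ satisfies $|w\pm e|\le1+\rho^2$. Its distance to that line is thus at most $5\rho^2$, and the parallelogram identity gives $|w|\le4\rho$.

*Links.* Let $\operatorname{Link}_j(w,w';d,s)$ denote the constraints

$$w\in\Lambda_j(d,0),\qquad w'\in\Lambda_j(\mathrm id,0),\qquad w+w'\in\Lambda_j(d,s).$$

They are satisfied whenever

$$w\in\mathbb Rd,\qquad |w|\le\kappa^j,\qquad w'=\mathrm i\,m(s)\,w.\tag{4.1}$$

Conversely, they imply $w=dx+O(\rho^2)$ and $w'=\mathrm idy+O(\rho^2)$, with real $x=O(\rho)$ and $y=m(s)x+O(\rho^2)$. Since $m(s)=2s+O(\kappa^3)$ and $j\ge3$, we obtain

$$w'=2\mathrm isw+O(\kappa^{j+3}).\tag{4.2}$$

*The system.* For each $\zeta_l$ introduce a variable $v_l\in\Lambda_3(1,0)$. For a constraint (L), impose

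$$|1-\kappa_4+\alpha^\top v-\beta\kappa_3|\le1.\tag{4.3}$$

For a constraint (M), introduce new variables $w,w'$ and impose

$$\operatorname{Link}_3(v_a,w;1,h\kappa),\quad \operatorname{Link}_3(v_b,w';1,h'\kappa),\quad |w-w'\pm\mathrm i(1-\kappa_5)|\le1.\tag{4.4}$$

For a constraint (Q), put $w_0=v_b$, introduce new variables $w_1,w_2,w_3$, and impose

$$\operatorname{Link}_{3+r}(w_r,w_{r+1};\mathrm i^r,\kappa/4)\quad(r=0,1,2),\qquad |v_a\pm q|\le1,\tag{4.5}$$

where $q=\mathrm i(1-\kappa_7)+4w_3$. Property (a) is clear.

*From $\mathcal N$ to $\mathcal D(\kappa)$.* Let $\zeta$ solve $\mathcal N$. Put $v=\kappa^3\zeta$ and define the other variables by (4.1). All links hold, because $m(\kappa/4)\le\kappa$.

The number inside the modulus in (4.3) is real, positive and at most $1-\kappa^4+O(\kappa^5)$. In (4.4) we have $w-w'=O(\kappa^6)$, which is smaller than $\kappa_5$ in modulus. In (4.5), $q$ is purely imaginary and

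$$w_3=-\tfrac{\mathrm i}{8}\kappa^6\zeta_b+O(\kappa^8).\tag{4.6}$$

Therefore

$$|v_a\pm q|^2=1+\kappa^6(\zeta_a^2-\zeta_b)-2\kappa^7+O(\kappa^8)\le1 .$$

So all constraints hold, and all coordinates have modulus at most $1$.

*From $\mathcal D(\kappa)$ to $\mathcal N$.* Given a solution, put $\zeta=\kappa^{-3}\operatorname{Re}v$. Then $\zeta_l=O(1)$ and $v_l=\kappa^3\zeta_l+O(\kappa^6)$.

Taking real parts in (4.3) gives $\alpha^\top\zeta\le\beta+O(\kappa)$. In (4.4) we have $|\operatorname{Im}(w-w')|\le\kappa_5$, while (4.2) gives

$$w-w'=2\mathrm i\kappa^4(h\zeta_a-h'\zeta_b)+O(\kappa^6).$$

Thus $h\zeta_a-h'\zeta_b=O(\kappa)$. In (4.5), three applications of (4.2) give (4.6) again, so $|q|^2=1-\kappa^6\zeta_b+O(\kappa^7)$. The parallelogram identity gives $|v_a|^2+|q|^2\le1$, and hence $\zeta_a^2\le\zeta_b+O(\kappa)$.

We have shown that $\zeta$ violates each constraint of $\mathcal N$ by $O(\kappa)$. Consider the pairs $(\zeta,\varepsilon)$ with $0\le\varepsilon\le1$ for which all violations are at most $\varepsilon$. They form a compact set containing $(0,1)$, and its defining coefficients have at most exponentially many bits. If $\mathcal N$ is infeasible, Proposition 2.1(b) gives $\varepsilon\ge2^{-2^{p'}}$ on this set, with $p'$ polynomially bounded. Taking $p$ larger than $p'$ by a suitable constant proves (b). □

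### 4.3 Exact computation on the unit circle

We now produce the offsets by explicit constraints, in two ways. The first evaluates any small circuit, but uses general convex quadratic constraints. It convexifies equations by adding terms that vanish on a sphere, as is done in binary quadratic programming [12].

**Lemma 4.3.** *From a small circuit one can construct in polynomial time an explicit convex quadratic system with exactly one solution. Its coordinates lie in $[-1,1]$. For each entry $s$ of the circuit, $\operatorname{Re}\omega(s)$ and $\operatorname{Im}\omega(s)$ are explicit linear functions of this solution.*

*Proof.* We begin with a general step. Suppose that earlier constraints force a block of variables $p$ to equal $p^*$, where $\|p^*\|^2=r\in\{1,2\}$. Let $q$ be a new block of at most $16$ variables, and let $\|q^*\|=1$. Suppose that $\Phi(p,q)$ is a vector of rational quadratic polynomials, affine in $q$ for fixed $p$, such that

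$$\Phi(p^*,q)=\mu(q-q^*)\qquad\text{with }\mu\ge\tfrac14 .$$

For every component $\Phi_l$, impose

$$\pm\Phi_l(p,q)+\tfrac1{64}(\|q\|^2-1)+M(\|p\|^2-r)\le0.\tag{4.7}$$

The $q$-block of each Hessian is $I/32$. By Schur complements, the constraints are convex for a large integer $M$ depending only on $\Phi$. They hold at $(p^*,q^*)$. At $p=p^*$ they imply

$$\tfrac14\|q-q^*\|_\infty\le\tfrac1{64}(1-\|q\|^2)\le\tfrac1{32}\|q-q^*\|\le\tfrac18\|q-q^*\|_\infty .$$

Thus they force $q=q^*$.

Represent a number $s$ by the matrix

$$P(s)=\frac1{1+s^2}\begin{pmatrix}1&s\\ s&s^2\end{pmatrix}.$$

It has norm $1$, and $\omega(s)=P_{11}-P_{22}+2\mathrm iP_{12}$. The matrices of the inputs are fixed by linear equations.

Consider a gate with arguments $s,s'$ and result $s''$, and let $P,P'$ be the blocks forced to equal $P(s),P(s')$. Apply the general step with $p=(P,P')$, $q=Y$ and $\Phi=Y-P\otimes P'$. It forces $Y=P(s)\otimes P(s')$, which has norm $1$.

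There is an integer $2\times4$ matrix $T$, depending only on the type of the gate, that maps $(1,s',s,ss')$ to $(1,s'')$. Hence

$$TYT^\top=\mu P(s''),\qquad \mu=\frac{1+(s'')^2}{(1+s^2)(1+(s')^2)}\ge\frac14 .$$

Apply the general step again, with $p=Y$, $q=P''$ and $\Phi=\operatorname{tr}(TYT^\top)P''-TYT^\top$. It forces $P''=P(s'')$. Only finitely many maps $\Phi$ occur, so $M$ is an absolute constant. Induction along the circuit finishes the proof. □

The second construction uses only discs, and computes one very small number. Identity (4.8) below describes the contraparallelogram of Kempe's linkages [16].

**Lemma 4.4.** *Let $H\subset[-1,1]$ be a finite set of explicit rationals. In time polynomial in $p$ and the size of $H$, one can construct an explicit disc system with exactly one solution. Its coordinates have modulus $1$, and they include $\omega(\pm h\kappa)$ and $\mathrm i\,\omega(\pm h\kappa)$ for all $h\in H$, where $\kappa$ is a number with $0<\kappa\le2^{-2^p}$.*

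*Proof.* Suppose that two variables are already forced to equal $z=\omega(s)$ and $\bar z=\omega(-s)$, with $0<s<1$. Let $\alpha\in(-1,1)$ be rational, and put $\nu=(1+\alpha)/(1-\alpha)>0$ and $w^*=\omega(\alpha s)$. Clearing denominators verifies that

$$1+\nu(z-w^*)=zw^*,\qquad 1+\nu^{-1}(\bar z-w^*)=\bar zw^*.\tag{4.8}$$

Hence $w=w^*$ satisfies the three disc constraints

$$|w|\le1,\qquad |1+\nu(z-w)|\le1,\qquad |1+\nu^{-1}(\bar z-w)|\le1 .$$

It is their only solution. Indeed, with $w=w^*(1+\delta)$ they read

$$|1+\delta|\le1,\qquad |z-\nu\delta|\le1,\qquad |\bar z-\nu^{-1}\delta|\le1 .$$

The last two imply $\operatorname{Re}(\bar z\delta)\ge0$ and $\operatorname{Re}(z\delta)\ge0$. Adding these and using $\operatorname{Re}z>0$, we get $\operatorname{Re}\delta\ge0$. The first constraint then gives $\delta=0$. So we can force $\omega(\alpha s)$ for any explicit $\alpha\in[-1,1]$.

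Next, put $t=s/4$. We have $(1+\mathrm it)(1+2\mathrm it)(1-3\mathrm it)=1+7t^2+6\mathrm it^3$. A partial fraction expansion gives

$$\omega\Big(\frac{6t^3}{1+7t^2}\Big)=\omega(t)\,\omega(2t)\,\omega(-3t)=\tfrac32\,\omega(t)-\tfrac35\,\omega(2t)+\tfrac1{10}\,\omega(-3t).$$

The coefficients on the right are real. Using this identity and its conjugate, a bounded number of discs therefore forces $\omega(\pm s')$, where

$$0<s'=\frac{6t^3}{1+7t^2}\le s^2 .$$

Start from $s=\frac12$, repeat this step $p$ times, and call the result $\kappa$. Then force $\omega(\pm h\kappa)$ for $h\in H$. Finally, add a copy of the whole system with all offsets multiplied by $\mathrm i$. Its unique solution is $\mathrm i$ times the previous one. □

### 4.4 Completeness

**Theorem 4.5.** *The following decision problems are equivalent.*

*(i) Given a rational instance of (MLT) satisfying (A) and a rational $\theta$, is the optimal value at least $\theta$?*

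*(ii) Given such an instance in the plane, with unit moduli, two unit point loads and equal weights, and given a design with two bars, is this design optimal?*

*(iii) Is a given explicit convex quadratic system feasible?*

*(iv) Is a given convex quadratic system with circuit coefficients feasible?*

*Proof.* The compliance of a rational design can be computed by linear algebra, so (ii) reduces to (i). Formula (2.3) reduces (i) to (iii). Clearing denominators reduces (iii) to (iv). We reduce (iv) to (ii) in three steps.

*Step 1: removing the circuits.* Apply Lemma 4.1(a) and Proposition 4.2, and choose $\kappa=2^{-2^p}$. The numbers $h\kappa$, $h\in H$, are entries of a small circuit of polynomial size. Adjoin the system of Lemma 4.3, and express the offsets of $\mathcal D(\kappa)$ linearly in its variables. In terms of real and imaginary parts, each disc constraint is then a convex quadratic inequality. We obtain an explicit convex quadratic system that is feasible exactly when the original one is. If feasible, it has a solution with coordinates in $[-1,1]$.

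*Step 2: passing to explicit discs.* Apply Lemma 4.1(b) and then Proposition 4.2 a second time. The new set $H$ is explicit. Adjoin the system of Lemma 4.4, with the new $p$, and use the number $\kappa$ that it supplies.

Every combination of $\operatorname{Re}\omega$ and $\operatorname{Im}\omega$ with coefficients in $\mathbb Q+\mathrm i\mathbb Q$ is a combination of $\omega,\bar\omega,\mathrm i\omega,\mathrm i\bar\omega$ with coefficients in $\mathbb Q$. So we may replace the offsets by real combinations of the new variables. We also add $|z_r|\le1$ for every variable, which preserves feasibility. The result is an explicit disc system

$$|a_l^\top z+c_l|\le1,\qquad l=1,\dots,M,\tag{4.9}$$

that is feasible exactly when the original system is.

*Step 3: the truss.* Let $B$ have the columns $(a_l,\operatorname{Re}c_l,\operatorname{Im}c_l)$, together with $f_1=(0,1,0)$ and $f_2=(0,0,1)$. All coordinate vectors occur as columns, so $B$ has full row rank.

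Consider the abstract problem (MLT) with loads $f_1,f_2$ and unit weights. In (2.3), write $u_1+\mathrm iu_2=(z,z',z'')$ and optimize over the scale of this vector. The value is $\mu^2$, where

$$\mu=\max\big\{\operatorname{Re}z'+\operatorname{Im}z'':\ |z'|\le1,\ |z''|\le1,\ |a_l^\top z+z'\operatorname{Re}c_l+z''\operatorname{Im}c_l|\le1\ \ \forall l\big\}.$$

Clearly $\mu\le2$. Equality requires $z'=1$ and $z''=\mathrm i$, so it holds if and only if (4.9) is feasible.

Apply Proposition 3.1, with single bars for the columns $f_1$ and $f_2$. The design that gives volume $\frac12$ to each of these two bars has objective value $4W^2$. The optimal value is $\mu^2W^2$. Hence this design is optimal if and only if the original system is feasible. □

**Remark 4.6.** With unit moduli and one load, the optimal compliance is the square of $\min\{\sum_e|y_e|:\sum_ey_ea_e=f\}$, a rational linear program. The full difficulty of (MLT) thus appears with the second load. Up to polynomial reductions, further loads, further materials and a third space dimension add nothing.

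## 5 Worst-case and robust problems

The optimal designs of (MLT) always form a polytope. Indeed, fix a maximizer in (2.3). The optimal designs are those that satisfy $K(x)u_j=f_j$ for all $j$ and vanish on the bars that do not attain the inner maximum. The other two models have much richer solution sets.

**Proposition 5.1.** *Let $S\subset\mathbb R^N$ be defined by the bounds $|\xi_l|\le1$, rational linear inequalities, and rational second-order cone constraints (respectively, linear matrix inequalities). One can construct in polynomial time a rational $W$ and a plane instance of (WCT) (respectively, of (RT)), with unit moduli and satisfying (A), such that:*

*(a) The optimal value is at least $W^2$, with equality if and only if $S\neq\emptyset$.*

*(b) If $S\ne\emptyset$, a rational affine map takes the set of optimal designs onto $S$.*

*Proof.* We first write the nonlinear constraints in terms of dyads. Let $e_a$ denote coordinate vectors.

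A constraint $\|(y_1,\dots,y_r)\|\le y_0$ holds if and only if there are $z_l\ge|y_l|$ and $s_l$ with $\sum_ls_l\le y_0$ and

$$\begin{pmatrix}y_0&z_l\\ z_l&s_l\end{pmatrix}\succeq0,\qquad l=1,\dots,r .$$

All these variables have explicit bounds. Let $R^2$ bound $z_l$, with $R$ an integer, and put $v=e_1-e_2$. The matrix inequality is the same as

$$(y_0+z_l)\,e_1e_1^\top+(s_l+z_l)\,e_2e_2^\top+(R^2-z_l)\,vv^\top\succeq(Rv)(Rv)^\top ,$$

and the three coefficients on the left are nonnegative.

For a linear matrix inequality $A(\xi)\succeq0$, let $v$ range over the vectors $e_a$ and $e_a+e_b$, $a<b$. Their dyads form a basis of the symmetric matrices, so $A(\xi)=\sum_v\tau_v(\xi)vv^\top$ with $\tau_v$ affine. Let $R^2$ bound all $|\tau_v|$ on the cube. The inequality becomes

$$\sum_v(\tau_v(\xi)+R^2)\,vv^\top\succeq\sum_v(Rv)(Rv)^\top .$$

Make the coefficients on the left into new variables. Shift the remaining variables to be nonnegative, and add slack variables to the linear inequalities. Add one more slack variable to make the sum of all variables equal to a large perfect square, and divide by that square. Then $S$ is a rational affine image of a set

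$$T=\Big\{t\in\Delta:\ Gt=d,\ \ \sum_{l\in I_j}t_lv_lv_l^\top\succeq F_jF_j^\top,\ \ j=1,\dots,J\Big\}.$$

The index sets $I_j$ are disjoint. We place the vectors $v_l$, $l\in I_j$, and the columns of $F_j$ in the $j$-th summand of an orthogonal sum $V$, and we set $v_l=0$ for all other indices. The $v_l$ span $V$. In the second-order cone case each $F_j$ has one column.

After deleting redundant equations, the rows of $G$ and the all-ones row are independent. If the equations are inconsistent, we first replace $T$ by the empty set $\{t\in\Delta\subset\mathbb R^2:t_1=2\}$.

Let $g_l$ be the columns of $G$. Take $B$ with columns $b_l^\pm=(1,g_l,\pm v_l)$; it has full row rank. Put $f_0=(1,d,0)$, and regard the columns of each $F_j$ as loads in $V$. For (WCT) use the loads $f_0,F_1,\dots,F_J$. For (RT) use the matrix $F=[f_0\ F_1\cdots F_J]$.

Let $x$ be an abstract design, and put $t_l=x_l^++x_l^-$. The vector $u=(1,0,0)$ satisfies $u^\top K_B(x)u=f_0^\top u=1$. By (2.1), the objective value of $x$ is at least $1$.

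Suppose that it equals $1$. By (2.2), $K_B(x)-f_0f_0^\top$ is positive semidefinite. Its quadratic form vanishes at $u$, so $K_B(x)u=f_0$, and therefore $Gt=d$. Restricting $K_B(x)\succeq F_jF_j^\top$ to the $j$-th summand gives the remaining constraints of $T$. Thus $t\in T$.

Conversely, let $t\in T$ and put $x_l^\pm=t_l/2$. The mixed terms cancel, and

$$K_B(x)=\Big(\sum_lt_l\binom1{g_l}\binom1{g_l}^{\!\top}\Big)\oplus\Big(\sum_lt_lv_lv_l^\top\Big)\succeq f_0f_0^\top+\sum_jF_jF_j^\top ,$$

where we used Jensen's inequality in the first block. So the objective value of $x$ is $1$. Proposition 3.1 and Remark 3.2 now give (a) and (b). □

**Theorem 5.2.** *Deciding whether the optimal value of a rational instance of (WCT) is at most a given rational is equivalent to second-order cone feasibility, when the number of loads is part of the input. The same question for (RT) is equivalent to semidefinite feasibility. Both statements remain true for plane ground structures with unit moduli.*

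*Proof.* The second formula in (2.1), together with (2.2), gives the usual reductions to conic feasibility.

Conversely, take a rational conic system in $\xi$. It can be written with quadratic inequalities, using $A(\xi)=ZZ^\top$ in the semidefinite case. By Proposition 2.1(a), if it is feasible, it has a solution of norm at most $2^{2^p}$, with $p$ polynomially bounded. Multiply its constant terms by a new variable $s_p$, and add

$$|\xi_l|\le1,\qquad s_0=\tfrac12,\qquad s_r^2\le s_{r+1}\le1\quad(r=0,\dots,p-1).$$

A solution of the new system has $s_p>0$, and $\xi/s_p$ solves the old one. A solution of the old system of norm at most $2^{2^p}$, multiplied by $2^{-2^p}$, solves the new one with $s_r=2^{-2^r}$. Now apply Proposition 5.1(a). □

**Remark 5.3.** Fawzi [11] proved that the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation. By homogenization, neither has its slice of trace one. Applying Proposition 5.1(b) to this slice gives a plane instance of (RT) whose set of optimal designs has no such representation.

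## 6 Consequences for circuits and games

### 6.1 Simple stochastic games

A *simple stochastic game* is played on a directed graph with $n$ vertices, two of which are sinks labelled $0$ and $1$. Every other vertex has two successors. The move is chosen by player Max, by player Min, or by a fair coin, according to the vertex. The value $\nu_u$ is the probability of reaching sink $1$ from $u$ under optimal play. The problem is to decide whether $\nu_v>\frac12$ for a given vertex $v$.

We use the following results of Condon [10]. One may assume that a sink is reached with probability one under all strategies. Both players have optimal positional strategies. The values are rationals with denominators at most $4^n$, and each value at a nonsink vertex is the maximum, minimum or mean of the values at its successors. Mean payoff and parity games reduce to this problem [14, 24].

The idea of exponentiating the values of a game comes from [2, 9, 22]. To handle coin flips by linear constraints, we use a hyperbolic version of the folding construction of Ben-Tal and Nemirovski [8].

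**Lemma 6.1.** *Simple stochastic games reduce to the feasibility of linear systems with circuit coefficients.*

*Proof.* For a positive integer $q$, let

$$\Pi_q=\{(x,y,z)\in\mathbb R^3:\ x\le2^jy+2^{-j}z,\ \ j=0,\dots,q\}.$$

Put $U=2^qy+2^{-q}z$ and $D=2^qy-2^{-q}z$. Pairing the indices $q+r$ and $q-r$ shows that $\Pi_{2q}$ is defined by

$$x\le\tfrac12(2^r+2^{-r})\,U-\tfrac12(2^r-2^{-r})\,|D|,\qquad r=0,\dots,q .$$

Hence $(x,y,z)\in\Pi_{2q}$ if and only if there are $y',z'$ with

$$(x,y',z')\in\Pi_q,\qquad 2^qy'+2^{-q}z'=U,\qquad 2^qy'-2^{-q}z'\ge|D| .$$

By induction, $\Pi_{2^p}$ is the projection of a system of $O(p)$ linear inequalities. After clearing denominators, its coefficients have circuits of size $O(p)$.

Put $L=2^{4n+3}$. Introduce variables $\xi_u\in[1,2^L]$, equal to $1$ at sink $0$ and to $2^L$ at sink $1$. At a vertex $u$ with successors $a,b$, impose:

- for Min, $\xi_u\le\xi_a$ and $\xi_u\le\xi_b$;
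- for Max, $\xi_u\le\xi_a+\xi_b$;
- for a coin, $\xi_u\le2^j\xi_a+2^{-j}\xi_b$ for all integers $|j|\le L$.

The last condition says that $(\xi_u,2^{-L}\xi_a,2^L\xi_b)\in\Pi_{2L}$, so it has a description of polynomial size. Finally, impose $\xi_v\ge2^{L/2+3n2^n}$.

If $\nu_v>\frac12$, then $L\nu_v\ge L/2+L4^{-n}/2\ge L/2+3n2^n$. Thus $\xi_u=2^{L\nu_u}$ is a solution.

Conversely, take a solution and put $X_u=\log_2\xi_u$. At a Min vertex, $X_u\le\min(X_a,X_b)$. At a Max vertex, $X_u\le1+\max(X_a,X_b)$. At a coin vertex, choosing the integer $j$ nearest to $(X_b-X_a)/2$ gives $X_u\le2+(X_a+X_b)/2$.

Let Max always choose a successor with the larger $X$, and let Min use an optimal positional strategy. From every vertex a sink is reached within $n$ moves with probability at least $2^{-n}$. The expected duration is therefore at most $n2^n$. Summing the above inequalities along the play gives

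$$L/2+3n2^n\le X_v\le L\nu_v+2n2^n .$$

Hence $\nu_v>\frac12$. □

**Theorem 6.2.** *PosSLP and the decision problems for simple stochastic, mean payoff and parity games reduce to each problem in Theorem 4.5. In particular, they reduce to testing the optimality of a two-bar design in a plane ground structure with one material and two point loads.*

*Proof.* An integer $N$ given by a circuit is positive if and only if the system $1\le\xi\le N$ is feasible. For games, use Lemma 6.1. In both cases we obtain an instance of problem (iv) of Theorem 4.5. □

### 6.2 Concluding remarks

These results concern exact decisions, and they are compatible with the efficient approximate solution of truss problems. They show that a polynomial reduction of the two-load threshold problem to explicit linear programming would give polynomial algorithms for convex quadratic feasibility, PosSLP and simple stochastic games.

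Two questions are not settled here. We do not know whether (MLT) itself is complete for second-order cone feasibility. By Theorem 4.5, this would require a reduction of that problem to convex quadratic feasibility. Our constructions also prescribe the admissible bars, and they do not cover ground structures in which every pair of nodes may be joined.
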